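# A Sharp Factor of Two in Transferring RIP Guarantees from $\ell_p$ to Schatten-$p$ Quasi-Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malek-Mohammadi, Babaie-Zadeh and Skoglund stated that error bounds for $\ell_p$ minimization under a restricted isometry property (RIP) condition hold unchanged for Schatten-$p$ minimization, with singular values in place of sorted magnitudes. We determine how far such a transfer can go for $0<p<1$. First, we show that the statement fails, already for exact recovery from noiseless data, at every spectrum with two distinct nonzero values. Second, we prove that a vector bound valid for all feasible points at least as good as the signal does transfer once each restricted isometry constant $\delta_k$ is replaced by $\delta_{2k}$. The Frobenius error bound is unchanged, and the Schatten-$p$ error bound acquires the optimal factor $2^{1/p-1/2}$. Third, we show that replacing $2k$ by $2k-1$ for a single $k$ can increase the error by an unbounded factor, whatever decoder is used. If the order of a condition $\delta_s\le\delta$ with $s\ge2$ is to be kept, it suffices to divide $\delta$ by $3$. No smaller divisor works when $\delta\le1/16$ or $s$ is sufficiently large.

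## 1. Introduction

In low-rank matrix recovery [1], a matrix $X_0\in\mathbb R^{n_1\times n_2}$ is estimated from $b=\mathcal A(X_0)+e$, where $\mathcal A$ is linear and $\|e\|_2\le\epsilon$. Schatten-$p$ quasi-norm minimization ($p$SNM) is the program

$$\min_X\|X\|_p^p\quad\text{subject to}\quad\|\mathcal A(X)-b\|_2\le\epsilon,\tag{1}$$

where $\|X\|_p^p=\sum_i\sigma_i^p(X)$. Its counterpart for a sparse vector $x_0$ measured by a matrix $A$ is

$$\min_x\|x\|_p^p\quad\text{subject to}\quad\|Ax-b\|_2\le\epsilon.\tag{2}$$

Since (2) is easier to analyze, one would like a rule that turns guarantees for (2) into guarantees for (1). For $p=1$, Oymak, Mohan, Fazel and Hassibi [2] found such a rule by restricting $\mathcal A$ to matrices with fixed singular vectors. It loses nothing, and it allows the error bound to be any function of $\epsilon$ and the sorted magnitudes of $x_0$. Restriction is still the usual way of passing between the two settings; see [3] for a recent use.

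For $p<1$, [2] obtained recovery of all rank-$r$ matrices only from conditions for recovery of all $2r$-sparse vectors. That loss is removed by the inequality

$$\sum_i|\sigma_i^p(X)-\sigma_i^p(W)|\le\|X-W\|_p^p,\tag{3}$$

proved by Yue and So [4] and Audenaert [5]; see also [6]. Hence exact recovery of *all* signals of a given sparsity transfers without loss [4]. A matrix version of the error bounds of Foucart and Lai [7] was proved directly in [8].

Malek-Mohammadi, Babaie-Zadeh and Skoglund [9, Theorem 1] went further. They stated that arbitrary RIP-based error bounds, depending on $\epsilon$ and the sorted magnitudes, transfer without change for $p<1$. The proof relies on [9, Lemma 4], according to which $\|X-W\|_p\le\|X\|_p$ implies $\|\sigma(X)-\sigma(W)\|_p\le\|X\|_p$. This implication is false. For $L>1$, take

$$X=\begin{pmatrix}1&\sqrt{L^2-1}\\0&0\end{pmatrix},\qquad W=I_2.$$

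Both $X$ and $X-W$ have singular values $(L,0)$, whereas $(L-1)^p+1>L^p$.

We show that the theorem fails together with the lemma. An exact recovery guarantee for a prescribed list of magnitudes always transfers if and only if the nonzero magnitudes are equal. We then prove a transfer theorem for signal-dependent bounds in which the orders of the restricted isometry constants (RICs) are doubled, and we give matching lower bounds. To our knowledge, no valid transfer theorem of this generality was available for $p<1$. Our examples do not contradict the explicit uniform recovery conditions in [9].

The main new tool is a comparison of $X-Y$ with a difference of two vectors, obtained by merging the singular values of $X-Y$ in pairs. Several other ingredients are borrowed. We build a measurement matrix from a majorization relation as in Nielsen's theorem on entanglement transformations [10]. Our operators are rank-one perturbations of a multiple of the identity, as in [11, 12]. That concave penalties are sensitive to the magnitudes of the signal, and at low noise perform as if its support were known, has been observed in other settings [13, 14].

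Section 2 states the results, Section 3 proves them, and Section 4 concludes.

*Notations*: Throughout, $0<p<1$, scalars are real, and $n=\min(n_1,n_2)$. A *spectrum* $\sigma$ is a nonincreasing nonnegative vector, with trailing zeros ignored. Its *rank* is the number of its nonzero entries, and it is *flat* if these are all equal. The spectrum of a vector lists its magnitudes, and the spectrum $\sigma(X)$ of a matrix lists its singular values. We set $\sigma_i(X)=0$ for $i>n$, and $X^{(k)}$ is the singular value decomposition (SVD) of $X$ truncated after $k$ terms. The vector $w_S$ agrees with $w$ on $S$ and vanishes elsewhere. We write $v^2\prec h^2$ if $\|v\|_2=\|h\|_2$ and, for every $k$, the sum of the $k$ largest $v_i^2$ is at most the sum of the $k$ largest $h_i^2$.

## 2. Main Results

### 2.1. Exact recovery at a prescribed spectrum

We first fix what is meant by a guarantee.

**Definition 1.** The RIC $\delta_k(A)$ is the least $\delta\ge0$ such that $\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for all $z$ with at most $k$ nonzero entries. The RIC $\delta_k(\mathcal A)$ is defined likewise, with the Frobenius norm and matrices of rank at most $k$. An *RIP condition* $\mathcal C$ is a condition on $(\delta_1,\delta_2,\dots)$ that remains true when these numbers decrease.

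For example, $f(\delta_{k_1},\dots,\delta_{k_u})<\delta_0$ is an RIP condition for every nondecreasing $f$.

**Definition 2.** A vector $z$ is a *competitor* of $x_0$ at noise level $\epsilon$ if

$$\|z\|_p\le\|x_0\|_p\quad\text{and}\quad\|A(x_0-z)\|_2\le2\epsilon.$$

For $q\in\{p,2\}$, let $\mathsf V_q(\mathcal C;\sigma,\epsilon)$ be the supremum of $\|x_0-z\|_q$ over all $A$, of any size, satisfying $\mathcal C$, all $x_0$ with spectrum $\sigma$, and all competitors $z$. Define competitors of matrices and $\mathsf M_q(\mathcal C;\sigma,\epsilon)$ in the same way, using the Frobenius norm when $q=2$.

The second inequality says that $x_0$ and $z$ are both feasible in (2) for some $b$, for instance $b=A(x_0+z)/2$. Competitors are thus the points "as good as" $x_0$ in the sense of [2], and every solution of (2) is one. In particular, $\mathsf V_2(\mathcal C;\sigma,0)=0$ means that, under $\mathcal C$, every vector with spectrum $\sigma$ is the unique solution of its noiseless program.

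**Theorem 1.** *Let $\sigma$ be a spectrum of rank $r\ge1$.*

*(a) Suppose that $\sigma$ is not flat, and put*

$$\eta=\frac{1-p}{r}\Big(1-(\sigma_r/\sigma_1)^{p(1-p)}\Big),\qquad\delta=\frac1{2r-1-\eta}.$$

*Then $\mathsf V_2(\delta_2\le\delta;\sigma,0)=0$. However, there are an operator $\mathcal A$ on $\mathbb R^{2r\times2r}$ with $\delta_2(\mathcal A)<\delta$ and a matrix $X_0$ with spectrum $\sigma$ that is not a solution of (1) for $b=\mathcal A(X_0)$ and $\epsilon=0$.*

*(b) If $\sigma$ is flat, then $\mathsf V_2(\mathcal C;\sigma,0)=0$ implies $\mathsf M_2(\mathcal C;\sigma,0)=0$ for every RIP condition $\mathcal C$.*

For example, when $p=1/2$, the condition $\delta_2<8/23$ guarantees recovery of every vector with spectrum $(16,1)$, in any dimension. It does not guarantee recovery of $4\times4$ matrices with that spectrum.

Part (a) disproves [9, Theorem 1], whether that statement is read for minimizers or for competitors. It suffices to take both error bounds to be zero at $(\sigma,0)$ and equal to the trivial bound $2^{1/p}\|x_0\|_p$ elsewhere.

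### 2.2. RIP-based conditions with doubled orders

For a map $\varphi$ from the positive integers to themselves, let $\mathcal C^\varphi$ be the condition obtained from $\mathcal C$ by replacing each $\delta_k$ with $\delta_{\varphi(k)}$. We write $\mathcal C^{(2)}$ when $\varphi(k)=2k$.

**Theorem 2.** *For every RIP condition $\mathcal C$, spectrum $\sigma$ and $\epsilon\ge0$,*

$$\mathsf M_2(\mathcal C^{(2)};\sigma,\epsilon)\le\mathsf V_2(\mathcal C;\sigma,\epsilon),\qquad
\mathsf M_p(\mathcal C^{(2)};\sigma,\epsilon)\le2^{\frac1p-\frac12}\,\mathsf V_p(\mathcal C;\sigma,\epsilon).$$

The proof gives slightly more. To treat $n_1\times n_2$ matrices, the vector guarantee is needed only in $\mathbb R^n$. Moreover, the objective $\|\cdot\|_p$ in the definition of a competitor may be replaced by any function of the spectrum that is nondecreasing in each entry. It need not be concave or separable.

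The next theorem shows that the doubling cannot be reduced.

**Theorem 3.** *(a) Let $s\ge1$ and $C>0$. There are an RIP condition $\mathcal C$ and an operator $\mathcal A$ with the following properties.*

- *$\mathcal A$ satisfies $\mathcal C^\varphi$ for every $\varphi$ with $\varphi(s)<2s$.*
- *For every spectrum $\sigma$ of rank $s$ and all sufficiently small $\epsilon>0$, every decoder for $\mathcal A$ has Frobenius error greater than $C\,\mathsf V_2(\mathcal C;\sigma,\epsilon)$ on some matrix with spectrum $\sigma$ and some noise of norm at most $\epsilon$.*

*(b) Let $0<\delta<1$ and $1\le c<2$. For all sufficiently large $s$, there are a spectrum $\sigma$ with $\mathsf V_2(\delta_s\le\delta;\sigma,0)=0$ and an operator with $\delta_{\lceil cs\rceil}(\mathcal A)<\delta$ for which some matrix with spectrum $\sigma$ is not a solution of its noiseless program (1).*

By part (b), the factor $2$ is asymptotically optimal even for exact recovery under a condition of a single order. Part (a), applied to the decoder (1), combines with Theorem 2 and the monotonicity of $\delta_k$ in $k$ to give a complete description of the valid changes of order.

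**Corollary 1.** *The following are equivalent:*

- *$\varphi(k)\ge2k$ for every $k$;*
- *there is a constant $C$ such that $\mathsf M_2(\mathcal C^\varphi;\sigma,\epsilon)\le C\,\mathsf V_2(\mathcal C;\sigma,\epsilon)$ for all $\mathcal C$, $\sigma$ and $\epsilon$.*

*When they hold, one can take $C=1$.*

One may prefer to lower the threshold instead of raising the order. Call a pair $(s,\delta)$ with $s\ge2$ and $0<\delta<1$ *admissible* if $\delta\le1/16$ or $s\ge s_0(p,\delta)$, where $s_0$ is specified in the proof of Lemma 5.

**Theorem 4.** *Let $2\le k\le2s$, $0<\delta<1$ and $q\in\{p,2\}$, and put*

$$d^*=\frac{k}{4s-k}\,\delta.$$

*If $0\le d\le d^*$, then*

$$\mathsf M_q(\delta_k\le d;\sigma,\epsilon)\le2^{\frac1q-\frac12}\,\mathsf V_q(\delta_s\le\delta;\sigma,\epsilon)\quad\text{for all }\sigma\text{ and }\epsilon.\tag{4}$$

*If $(s,\delta)$ is admissible, then (4) fails for every $d>d^*$, and for $d=d^*$ the factor $2^{1/q-1/2}$ cannot be decreased.*

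Taking $k=2s$ shows that both constants in Theorem 2 are optimal. Taking $k=s$ gives $d^*=\delta/3$.

## 3. Proofs of results

### 3.1. Preliminaries

Besides (3), we use the following classical facts [15].

- Mirsky's theorem: $\sum_{i\in T}(\sigma_i(X)-\sigma_i(Y))^2\le\sum_{i\le|T|}\sigma_i^2(X-Y)$ for every index set $T$.
- The Eckart–Young theorem: $\|W-Z\|_F^2\ge\sum_{i>k}\sigma_i^2(W)$ if $\operatorname{rank}Z\le k$.
- Von Neumann's inequality: $|\langle X,Y\rangle|\le\sum_i\sigma_i(X)\sigma_i(Y)$.
- If $v^2\prec h^2$, then $(v_i^2)_i$ is a convex combination of permutations of $(h_i^2)_i$. In particular, $\|v\|_p\ge\|h\|_p$ by concavity of $t^{p/2}$.

For integer $K/k$, the first lemma is due to Cai and Zhang [12].

**Lemma 1.** *If $2\le k\le K$, then $\delta_K\le(2K/k-1)\delta_k$, both for matrices $A$ and for operators $\mathcal A$.*

*Proof.* Put $Q(z)=\|Az\|_2^2-\|z\|_2^2$. It suffices to consider $z$ with $N$ nonzero entries, where $k<N\le K$. Let $S$ be a uniformly random $k$-subset of the support, and let $\theta=k/N$. For $i<j$ in the support, put $d_{ij}=z_ie_i-z_je_j$, where the $e_i$ are the coordinate vectors. Comparing entries gives

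$$\mathbb E\,z_Sz_S^T=\theta^2zz^T+\frac{\theta(1-\theta)}{N-1}\sum_{i<j}d_{ij}d_{ij}^T.$$

The vectors $z_S$ and $d_{ij}$ have at most $k$ nonzero entries. Also, $\mathbb E\|z_S\|_2^2=\theta\|z\|_2^2$ and $\sum_{i<j}\|d_{ij}\|_2^2=(N-1)\|z\|_2^2$. Taking the inner product with $A^TA-I$ yields

$$\theta^2|Q(z)|\le\big(\theta+\theta(1-\theta)\big)\delta_k\|z\|_2^2,$$

so $|Q(z)|\le(2N/k-1)\delta_k\|z\|_2^2$. For an operator, apply this to the maps $z\mapsto\mathcal A(U\operatorname{diag}(z)V^T)$, where $U$ and $V$ have orthonormal columns. ∎

For $\ell\in\{1,2\}$, let $h^{(\ell)}(W)\in\mathbb R^n$ have entries

$$h_j^{(\ell)}(W)=\Big(\sum_{\ell(j-1)<i\le\ell j}\sigma_i^2(W)\Big)^{1/2}.$$

Thus $h^{(1)}(W)=\sigma(W)$, while $h^{(2)}(W)$ merges consecutive singular values in pairs. Both vectors are nonincreasing and have Euclidean norm $\|W\|_F$.

**Lemma 2.** *Let $h=h^{(\ell)}(W)$, and let $v\in\mathbb R^n$ be nonnegative with $v^2\prec h^2$. For every operator $\mathcal A$, there is a matrix $A$ with $n$ columns such that*

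$$\|Av\|_2=\|\mathcal A(W)\|_2\qquad\text{and}\qquad\delta_k(A)\le\delta_{\ell k}(\mathcal A)\quad\text{for all }k.$$

*Proof.* Group the terms of the SVD to write $W=\sum_jh_jB_j$. Here each $B_j$ has rank at most $\ell$, we take $B_j=0$ if $h_j=0$, and the remaining $B_j$ are orthonormal. Choose probabilities $\lambda_\pi$ on the permutations of $\{1,\dots,n\}$ such that $v_i^2=\sum_\pi\lambda_\pi h_{\pi(i)}^2$ for all $i$. With $J=\{i:v_i>0\}$, define

$$K_\pi z=\sqrt{\lambda_\pi}\sum_{i\in J}\frac{z_i}{v_i}\,h_{\pi(i)}B_{\pi(i)}.$$

Then $\sum_\pi\|K_\pi z\|_F^2=\|z_J\|_2^2$. Since $\lambda_\pi h_{\pi(i)}^2=0$ for $i\notin J$, we also have $K_\pi v=\sqrt{\lambda_\pi}\,W$.

Let $Az$ be the concatenation of all the vectors $\mathcal A(K_\pi z)$ and of $z_{J^c}$. Then $\|Av\|_2=\|\mathcal A(W)\|_2$. If $z$ has at most $k$ nonzero entries, each $K_\pi z$ has rank at most $\ell k$. Therefore

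$$\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta_{\ell k}(\mathcal A)\sum_\pi\|K_\pi z\|_F^2\le\delta_{\ell k}(\mathcal A)\|z\|_2^2.\qquad∎$$

The next lemma takes the place of [9, Lemma 4].

**Lemma 3.** *For all $X,Y\in\mathbb R^{n_1\times n_2}$, there is a nonnegative $v\in\mathbb R^n$ such that*

$$|\sigma_i(X)-v_i|\le\sigma_i(Y)\quad(1\le i\le n)\qquad\text{and}\qquad v^2\prec\big(h^{(2)}(X-Y)\big)^2.$$

*Proof.* Put $W=X-Y$ and

$$l_i=|\sigma_i(X)-\sigma_i(Y)|,\qquad u_i=\sigma_i(X)+\sigma_i(Y),\qquad F_k=\sum_{i\le2k}\sigma_i^2(W).$$

The sequence $F_0,\dots,F_n$ is concave, and $F_k$ is the sum of the $k$ largest squared entries of $h^{(2)}(W)$. Any choice $v_i\in[l_i,u_i]$ satisfies the first requirement of the lemma.

Let $T\subseteq\{1,\dots,n\}$ have $k$ elements. By Mirsky's theorem,

$$\sum_{i\in T}l_i^2\le F_k.\tag{5}$$

The matrix $X^{(k)}-Y^{(k)}$ has rank at most $2k$. The Eckart–Young theorem, von Neumann's inequality and the monotonicity of $(u_i)$ give, in turn,

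$$F_n-F_k\le\big\|(X-X^{(k)})-(Y-Y^{(k)})\big\|_F^2\le\sum_{i>k}u_i^2\le\sum_{i\notin T}u_i^2.\tag{6}$$

In particular, $\|l\|_2^2\le F_n\le\|u\|_2^2$.

For $\tau\in[0,u_1]$, let $v_i$ be the point of $[l_i,u_i]$ nearest to $\tau$. As $\tau$ increases, $v$ moves continuously from $l$ to $u$. Fix $\tau$ so that $\|v\|_2^2=F_n$.

Let $G_k$ be the sum of the $k$ largest $v_i^2$, and let $T$ index these entries. Put $k_1=|\{i:v_i>\tau\}|$ and $k_2=|\{i:v_i\ge\tau\}|$.

- If $k\le k_1$, then $v_i=l_i$ on $T$, and (5) gives $G_k\le F_k$.
- If $k\ge k_2$, then $v_i=u_i$ off $T$, and (6) gives $G_k=F_n-\sum_{i\notin T}u_i^2\le F_k$.
- For $k_1\le k\le k_2$, the sequence $G_k$ is affine and $F_k$ is concave. The inequality holds at both ends, so it holds in between.

This proves the majorization. ∎

The lower bounds require estimates for vectors. Let $x_0$ have spectrum $\sigma$ of rank $r\ge1$. After permuting coordinates, its support is $S=\{1,\dots,r\}$ and $|x_{0,i}|=\sigma_i$. If $\|z\|_p\le\|x_0\|_p$ and $w=x_0-z$, then

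$$\|w_{S^c}\|_p^p\le\sum_{i=1}^r\psi_i,\qquad\text{where}\quad\psi_i=\min\{\sigma_i^p,\ \sigma_i^{p-1}|w_i|\}\le|w_i|^p.\tag{7}$$

Indeed, $\|w_{S^c}\|_p^p\le\sum_{i\le r}(\sigma_i^p-|z_i|^p)$, and the $i$th term is at most $\sigma_i^p$. When $|w_i|\le\sigma_i$, it is also at most $\sigma_i^{p-1}|w_i|$, because $1-(1-t)^p\le t$ on $[0,1]$.

Write

$$\xi_r=(2^{-1},\dots,2^{-r}),\qquad\Gamma_p=\Big(\frac1{1-2^{-p}}+\frac1{1-2^{p-1}}\Big)^{1/p}.$$

**Lemma 4.** *Let $\sigma$ have rank $r\ge1$ and let $\Gamma=r^{1/p-1/2}$. If $\sigma=\xi_r$, one may instead take $\Gamma=\Gamma_p$. Suppose that $\delta,\kappa\in(0,1)$ and the positive integer $t$ satisfy*

$$\mu:=\Gamma\,t^{\frac12-\frac1p}<\sqrt{\frac{1-\kappa}{1+\kappa}}.\tag{8}$$

*Let $\mathcal C$ be the condition "$\delta_r\le\delta$ and $\delta_{r+t}\le\kappa$". Then, for $q\in\{p,2\}$,*

$$\mathsf V_q(\mathcal C;\sigma,0)=0,\qquad\limsup_{\epsilon\downarrow0}\frac{\mathsf V_q(\mathcal C;\sigma,\epsilon)}{\epsilon}\le\frac{2r^{\frac1q-\frac12}}{\sqrt{1-\delta}}.\tag{9}$$

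*Proof.* Let $z$ be a competitor, $w=x_0-z$ and $\rho=\|w_S\|_2$. We first check that $\|w_{S^c}\|_p\le\Gamma\rho$. For $\Gamma=r^{1/p-1/2}$, this follows from (7) and Hölder's inequality. For $\sigma=\xi_r$, summing two geometric series in (7) gives

$$\|w_{S^c}\|_p^p\le\sum_{\sigma_i\le\rho}\sigma_i^p+\rho\sum_{\sigma_i>\rho}\sigma_i^{p-1}\le\Gamma_p^p\rho^p.$$

As in [7], split $S^c$ into blocks $S_1,S_2,\dots$ of size $t$, the last possibly smaller, in order of decreasing $|w_i|$. Then $\|w_{S_{j+1}}\|_2\le t^{1/2-1/p}\|w_{S_j}\|_p$ and $\sum_j\|w_{S_j}\|_p\le\|w_{S^c}\|_p$. Hence $\sum_{j\ge2}\|w_{S_j}\|_2\le\mu\rho$, and

$$2\epsilon\ge\|Aw_{S\cup S_1}\|_2-\sum_{j\ge2}\|Aw_{S_j}\|_2\ge\big(\sqrt{1-\kappa}-\mu\sqrt{1+\kappa}\big)\rho.$$

By (8), $\rho\le D\epsilon$ for a constant $D$. Inequality (7) also gives $\|w_{S^c}\|_p^p\le\sigma_r^{p-1}\sqrt r\,\rho$, so

$$\|w_{S^c}\|_2\le\|w_{S^c}\|_1\le\|w_{S^c}\|_p\le D'\epsilon^{1/p}.$$

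The constants $D$ and $D'$ do not depend on $A$ or on the dimension. The columns of $A$ have norm at most $\sqrt2$. Therefore

$$\sqrt{1-\delta}\,\rho\le\|Aw_S\|_2\le2\epsilon+\sqrt2D'\epsilon^{1/p}.$$

Finally, $\|w\|_q^q\le r^{1-q/2}\rho^q+(D'\epsilon^{1/p})^q$. Since $1/p>1$, (9) follows. ∎

**Lemma 5.** *If $(s,\delta)$ is admissible, then (9) holds with $r=s$ and $\sigma=\xi_s$ when $\mathcal C$ is the single condition $\delta_s\le\delta$.*

*Proof.* In each case, we show that $\delta_s\le\delta$ implies a condition covered by Lemma 4.

If $\delta\le1/16$, take $t=4s$, $\kappa=9/16$ and $\Gamma=s^{1/p-1/2}$. Lemma 1 gives $\delta_{5s}\le9\delta\le\kappa$, and (8) holds because $\mu<1/2<\sqrt{7/25}$.

For general $\delta$, take $\kappa=(1+\delta)/2$ and $\Gamma=\Gamma_p$. Let $t$ be the least positive integer satisfying (8), and define $s_0(p,\delta)=4t/(1-\delta)$. For $s\ge s_0$, Lemma 1 gives $\delta_{s+t}\le(1+2t/s)\delta\le\kappa$. ∎

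All our matrix examples come from one family. Given a spectrum $\sigma$ of rank $r\ge1$, and numbers $0<a\le\sigma_r$ and $0<\theta\le1$, put $c_i=\sqrt{\sigma_i^2-a^2}$ and

$$X_0=\bigoplus_{i=1}^r\begin{pmatrix}a&c_i\\0&0\end{pmatrix},\qquad
Y=\bigoplus_{i=1}^r\begin{pmatrix}0&c_i\\0&-\theta a\end{pmatrix},\qquad
W=X_0-Y=\bigoplus_{i=1}^r\begin{pmatrix}a&0\\0&\theta a\end{pmatrix}.$$

Then $X_0$ has spectrum $\sigma$, and the nonzero singular values of $Y$ are $\sqrt{\sigma_i^2-(1-\theta^2)a^2}$. For $0\le\beta\le\alpha$, choose $\mathcal A$ on $\mathbb R^{2r\times2r}$ such that

$$\|\mathcal A(X)\|_2^2=\alpha\|X\|_F^2-\beta\,\frac{\langle X,W\rangle^2}{\|W\|_F^2}.\tag{10}$$

This is possible because the right side is a positive semidefinite quadratic form. The form does not depend on $a$ or on the values $\sigma_i$. By von Neumann's inequality and the Cauchy–Schwarz inequality, the quotient in (10) is at most $\gamma_k\|X\|_F^2$ when $\operatorname{rank}X\le k$, where

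$$\gamma_k=\min\Big\{1,\frac{k}{r(1+\theta^2)}\Big\}.$$

Consequently,

$$\delta_k(\mathcal A)\le\max\{\alpha-1,\ 1-\alpha+\beta\gamma_k\}.\tag{11}$$

**Lemma 6.** *Let $\sigma$ have rank $r\ge1$.*

*(a) If $k\le2r$ and $\delta>k/(4r-k)$, there is an operator with $\delta_k(\mathcal A)<\delta$ for which some matrix with spectrum $\sigma$ is not a solution of its noiseless program.*

*(b) Let $\mathcal A$ be given by (10) with $\theta=1$ and $\beta<\alpha$. For all sufficiently small $\epsilon>0$, there are $X_0$ and $Y$, both with spectrum $\sigma$, such that $\|\mathcal A(X_0-Y)\|_2=2\epsilon$ and $X_0-Y$ is a multiple of $I_{2r}$ with Frobenius norm $2\epsilon/\sqrt{\alpha-\beta}$.*

*Proof.* (a) Take $\theta<1$ and $\alpha=\beta=2/(2-\gamma_k)$. Then $\mathcal A(Y)=\mathcal A(X_0)$ and $\|Y\|_p<\|X_0\|_p$. By (11), $\delta_k(\mathcal A)\le\gamma_k/(2-\gamma_k)$, which tends to $k/(4r-k)$ as $\theta\uparrow1$.

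(b) We have $\|\mathcal A(W)\|_2^2=(\alpha-\beta)\|W\|_F^2$. Take $a=2\epsilon/\sqrt{2r(\alpha-\beta)}$, which is at most $\sigma_r$ for small $\epsilon$. ∎

### 3.2. Proofs

**Proof of Theorem 1.** (a) Here $r\ge2$ and $\delta>1/(2r-1)$. Lemma 6(a) with $k=2$ provides the matrix example.

For the vector statement, put

$$\omega=(\sigma_r/\sigma_1)^{p(1-p)},\qquad u=(1-\omega)/r,$$

so that $\eta=(1-p)u>0$. Suppose that $\delta_2(A)\le\delta$ and that some $x_0$ with spectrum $\sigma$ has a competitor $z\ne x_0$ at noise level zero. Let $w=x_0-z$, and let $T$ index $r$ entries of $w$ of largest magnitude.

By the definition of $\psi_i$ in (7),

$$\min\{\psi_1,\psi_r\}\le\psi_1^p\psi_r^{1-p}\le\omega|w_1|^p.$$

Moreover, $\|w_{T^c}\|_p\le\|w_{S^c}\|_p$ and $\|w_S\|_p\le\|w_T\|_p$. Since $r-1+\omega=r(1-u)$, inequality (7) yields

$$\|w_{T^c}\|_p^p\le\|w_T\|_p^p,\qquad\|w_{T^c}\|_p^p\le r(1-u)\|w\|_\infty^p.\tag{12}$$

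These inequalities and the equation $Aw=0$ are homogeneous in $w$. We may therefore assume $\|w_T\|_1=r$. Then $\|w_T\|_2^2\ge r$, $\|w_T\|_p^p\le r$, and $\tau:=\min_{i\in T}|w_i|\le1$.

Lemma 1 gives $\delta_r(A)\le(r-1)\delta<1$. Inner products of distinct columns of $A$ are off-diagonal entries of $2\times2$ principal submatrices of $A^TA-I$, so their magnitudes are at most $\delta$. Thus

$$0=\langle Aw_T,Aw\rangle\ge\big(1-(r-1)\delta\big)r-\delta r\|w_{T^c}\|_1.$$

Since $1/\delta-(r-1)=r-\eta$, we obtain

$$r-\eta\le\|w_{T^c}\|_1\le\tau^{1-p}\|w_{T^c}\|_p^p.\tag{13}$$

The first inequality in (12) now gives $\tau^{1-p}\ge1-\eta/r$. By Bernoulli's inequality, $\tau\ge1-u/r$, and hence

$$\|w\|_\infty\le r-(r-1)\tau\le1+u.$$

Inserting the second inequality of (12) in (13), we get

$$r-\eta\le r(1-u)(1+u)^p\le r(1-u)(1+pu)<r-r\eta,$$

a contradiction.

(b) By scaling, assume that the nonzero entries of $\sigma$ equal $1$. Suppose that $\mathcal A$ satisfies $\mathcal C$ and that some $X_0$ with spectrum $\sigma$ has a competitor $Y\ne X_0$ at noise level zero. Put $W=X_0-Y$ and $w=\sigma(W)$. By (3),

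$$r\ge\|X_0-W\|_p^p\ge r-\sum_{i\le r}w_i^p+\sum_{i>r}w_i^p.$$

Let $\nu=(r^{-1}\sum_{i\le r}w_i^2)^{1/2}>0$, and form $v$ by replacing each of the first $r$ entries of $w$ with $\nu$. Then $v^2\prec w^2$ and

$$\sum_{i>r}v_i^p\le\sum_{i\le r}w_i^p\le r\nu^p.$$

Lemma 2 with $\ell=1$ gives a matrix $A$ satisfying $\mathcal C$ with $Av=0$. The vector $\sigma-v/\nu$ is then a competitor of $\sigma$ different from $\sigma$. Hence $\mathsf V_2(\mathcal C;\sigma,0)>0$. ∎

**Proof of Theorem 2.** Let $\mathcal A$ satisfy $\mathcal C^{(2)}$, let $X_0$ have spectrum $\sigma$, and let $Y$ be a competitor at noise level $\epsilon$. Put $W=X_0-Y$ and $h=h^{(2)}(W)$. Take $v$ from Lemma 3, and then take $A$ from Lemma 2 with $\ell=2$. Since $\delta_k(A)\le\delta_{2k}(\mathcal A)$ for all $k$, the matrix $A$ satisfies $\mathcal C$.

Set $x_0=\sigma(X_0)$ and $z=x_0-v$. We have $|z_i|\le\sigma_i(Y)$ for every $i$, so

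$$\|z\|_p\le\|Y\|_p\le\|x_0\|_p,\qquad\|A(x_0-z)\|_2=\|\mathcal A(W)\|_2\le2\epsilon.$$

Thus $z$ is a competitor of $x_0$, and $\|v\|_q\le\mathsf V_q(\mathcal C;\sigma,\epsilon)$ for $q\in\{p,2\}$. It remains to note that $\|W\|_F=\|v\|_2$ and that, by Hölder's inequality within each pair and by majorization,

$$\|W\|_p^p\le2^{1-p/2}\|h\|_p^p\le2^{1-p/2}\|v\|_p^p.\qquad∎$$

**Proof of Theorem 3.** (a) Choose $\kappa\in(0,1)$ such that $(1-\kappa)^{-1/2}>2C\sqrt{2s}$. Then choose $t$ satisfying (8) with $\Gamma=s^{1/p-1/2}$. Let $\mathcal C$ be the condition

$$\delta_s\le1-\frac1{2s}\quad\text{and}\quad\delta_{s+t}\le\kappa.$$

For each spectrum $\sigma$ of rank $s$, Lemma 4 gives $\mathsf V_2(\mathcal C;\sigma,\epsilon)\le(2\sqrt{2s}+o(1))\epsilon$ as $\epsilon\downarrow0$.

Take the operator (10) with $r=s$, $\theta=1$, $\alpha=1$ and $\beta=\kappa$. By (11),

$$\delta_k(\mathcal A)\le\kappa\min\{1,k/(2s)\}\quad\text{for all }k.$$

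Hence $\mathcal A$ satisfies $\mathcal C^\varphi$ whenever $\varphi(s)\le2s-1$.

Let $X_0$ and $Y$ be as in Lemma 6(b). The data $b=\mathcal A(X_0+Y)/2$ arise from either matrix with noise of norm $\epsilon$. Any estimate computed from $b$ is at Frobenius distance at least $\epsilon/\sqrt{1-\kappa}$ from one of them. For small $\epsilon$, this exceeds $C\,\mathsf V_2(\mathcal C;\sigma,\epsilon)$.

(b) Put $\lambda_0=(1+\delta)/(2\delta)>1$, and fix $\lambda$ with $\max\{1,c\lambda_0/2\}<\lambda<\lambda_0$. For $s\ge2$, let $r=\lfloor\lambda s\rfloor$ and $\sigma=\xi_r$. By Lemma 1, $\delta_s(A)\le\delta$ implies

$$\delta_r(A)\le\delta':=(2\lambda-1)\delta<1.$$

The pair $(r,\delta')$ is admissible for large $s$. Lemma 5 then gives $\mathsf V_2(\delta_s\le\delta;\sigma,0)=0$.

On the other hand, $k=\lceil cs\rceil$ satisfies $k\le2r$, and

$$\lim_{s\to\infty}\frac{k}{4r-k}=\frac{c}{4\lambda-c}<\frac1{2\lambda_0-1}=\delta.$$

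Lemma 6(a) provides the required operator for large $s$. ∎

**Proof of Theorem 4.** Put $d'=(4s/k-1)d$. If $d\le d^*$, then $d'\le\delta$. By Lemma 1, $\delta_k(\mathcal A)\le d$ implies $\delta_{2s}(\mathcal A)\le\delta$, and (4) follows from Theorem 2.

Now let $(s,\delta)$ be admissible and $d\ge d^*$. The left side of (4) is nondecreasing in $d$, so we may assume that $d$ is close enough to $d^*$ to have $d'<1$. Take the operator (10) with

$$r=s,\qquad\theta=1,\qquad\alpha=1+d,\qquad\beta=4sd/k.$$

Then $\alpha-\beta=1-d'>0$ and $\beta\gamma_k=2d$, so (11) gives $\delta_k(\mathcal A)\le d$. The matrix $Y$ in Lemma 6(b) is a competitor of $X_0$. For small $\epsilon>0$, it follows that

$$\mathsf M_q(\delta_k\le d;\xi_s,\epsilon)\ge\frac{2(2s)^{\frac1q-\frac12}}{\sqrt{1-d'}}\,\epsilon.$$

Comparing this with Lemma 5 yields

$$\liminf_{\epsilon\downarrow0}\frac{\mathsf M_q(\delta_k\le d;\xi_s,\epsilon)}{\mathsf V_q(\delta_s\le\delta;\xi_s,\epsilon)}\ge2^{\frac1q-\frac12}\sqrt{\frac{1-\delta}{1-d'}}.$$

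The square root equals $1$ when $d=d^*$ and exceeds $1$ when $d>d^*$. This proves both optimality statements. ∎

## 4. Conclusion

For $0<p<1$, RIP guarantees that depend on the magnitudes of the signal do not in general pass unchanged from $\ell_p$ minimization to $p$SNM. Bounds valid for all competitors do pass once every order is doubled, and no order can be raised by less. For a condition of a single order, Theorem 4 gives the exact exchange between order and threshold whenever the pair $(s,\delta)$ is admissible.

Two questions are not settled here. One is whether Theorem 2 remains true when a nonzero error bound is assumed only for minimizers of (2). The other is the optimal threshold for $k<2s$ when only exact recovery is to be transferred.

## References

[1] B. Recht, M. Fazel, P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, SIAM Rev. 52 (2010) 471–501.

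[2] S. Oymak, K. Mohan, M. Fazel, B. Hassibi, A simplified approach to recovery conditions for low rank matrices, arXiv:1103.1178 (2011).

[3] R. Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018 (2026).

[4] M.-C. Yue, A. M.-C. So, A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery, Appl. Comput. Harmon. Anal. 40 (2016) 396–416; arXiv:1209.0377.

[5] K. M. R. Audenaert, A generalisation of Mirsky's singular value inequalities, arXiv:1410.4941 (2014).

[6] S. Foucart, Concave Mirsky inequality and low-rank recovery, SIAM J. Matrix Anal. Appl. 39 (2018) 99–103.

[7] S. Foucart, M.-J. Lai, Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$, Appl. Comput. Harmon. Anal. 26 (2009) 395–407.

[8] J. A. Chávez-Domínguez, D. Kutzarova, Stability of low-rank matrix recovery and its connections to Banach space geometry, arXiv:1406.6712 (2014).

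[9] M. Malek-Mohammadi, M. Babaie-Zadeh, M. Skoglund, Performance guarantees for Schatten-$p$ quasi-norm minimization in recovery of low-rank matrices, arXiv:1407.3716 (2014).

[10] M. A. Nielsen, Conditions for a class of entanglement transformations, Phys. Rev. Lett. 83 (1999) 436–439.

[11] M. E. Davies, R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inf. Theory 55 (2009) 2203–2214.

[12] T. T. Cai, A. Zhang, Sharp RIP bound for sparse signal and low-rank matrix recovery, Appl. Comput. Harmon. Anal. 35 (2013) 74–93.

[13] J. Trzasko, A. Manduca, Relaxed conditions for sparse signal recovery with general concave priors, IEEE Trans. Signal Process. 57 (2009) 4347–4354.

[14] L. Zheng, A. Maleki, H. Weng, X. Wang, T. Long, Does $\ell_p$-minimization outperform $\ell_1$-minimization?, arXiv:1501.03704 (2015).

[15] R. Bhatia, Matrix Analysis, Springer, New York, 1997.
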